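\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithmic,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Local AMSGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Local AMSGrad, due to Chen, Li and Li, is a federated learning algorithm whose workers share an adaptive learning rate and communicate only periodically. Its convergence theorem gives the rate $O(\sqrt{d}/\sqrt{TN})$ on smooth nonconvex problems, for $T$ iterations on $N$ workers in dimension $d$. In this paper, we give a short and self-contained proof. One summation by parts removes the momentum, and one potential function absorbs every change of the learning rate. The resulting bound has three terms instead of five, and none of its numerical constants is larger. One factor $L$ in the original statement must be read as $L^2$, and we show that the statement is false otherwise. Our proof also accounts for the dependence of the learning rate on the current gradient, which the original proof omits.
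\end{abstract}

\textbf{Keywords:} Federated Learning, AMSGrad, Nonconvex Optimization, Convergence Analysis

\section{Introduction}

In federated learning, communication is often more expensive than computation, so workers take several local steps before they average their models~\citep{mcmahan}. Adaptive methods such as AMSGrad~\citep{reddi} need some care in this setting. \citet{cll} showed that the iterates can diverge when each worker keeps its own adaptive learning rate. They proposed \textit{local AMSGrad}, in which the rate is shared. Their main result (Theorem~5.1 of their paper) is an explicit bound of order $\sqrt{d}/\sqrt{TN}$ on the average squared gradient.

Their proof follows the objective along an extrapolated sequence of iterates. The recursion for that sequence contains the product of the momentum and the change in the learning rate. This product enters both the first-order and the second-order term of the descent inequality, and the two resulting sums are estimated separately. A last stage converts the bound to the gradient at the averaged model. In all, the argument uses five lemmas.

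\vspace{0.1in}
\noindent\textbf{Our contributions.} We prove the theorem from two short deterministic lemmas. The first says that the algorithm stays close to a sequence with no momentum at all. The second is a descent inequality for that sequence, in which a change of the learning rate appears with a favorable sign. Together they give a single inequality that telescopes to the result, so no error sums remain to be estimated. The proof covers every averaging period and all momentum parameters, and it removes two terms from the bound. It also repairs two defects of the original analysis, described in Section~\ref{sec:original}.

\section{Related Work}

\textbf{Federated learning.} Comparing an algorithm with a nearby virtual sequence is the perturbed iterate method of \citet{mania}, which \citet{stich} applied to local SGD. Later work on adaptive federated methods includes AMSGrad at the server~\citep{wanglin}, layer-wise scaling~\citep{karimi}, client-specific learning rates~\citep{sun}, and local Adam with clipping~\citep{cheng}. These papers analyze other algorithms. We know of no other proof of the bound of \citet{cll}.

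\vspace{0.1in}
\noindent\textbf{Adaptive gradient methods.} Momentum is commonly handled through the sequence $x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$, as in \citet{chenliu} and \citet{cll}. Our virtual sequence coincides with it when the learning rate is constant. Expressing the gradient through two consecutive momenta and summing by parts is an idea used by \citet{regret}.

Our potential is a sup-convolution~\citep{lasry}, that is, a Moreau envelope with a maximum in place of the minimum. \citet{davis} used the usual envelope as a potential for stochastic methods, and \citet{weakly} used it in the metric of AMSGrad. This last work is the closest to ours. There, the growth of the metric raises the envelope and creates an error term. With a maximum, the same growth lowers the envelope, and this pays for the correlation between the learning rate and the noise. Paying for that correlation with the decrease of a weighted squared gradient is the idea of \citet{wangzhang} for AdaGrad. We use no result of these papers in our proofs.

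\section{Distributed Training with Periodic Model Averaging}

This section recalls the problem and the algorithm.

\vspace{0.08in}
\noindent\textbf{Notation.} Products, quotients, powers, maxima and inequalities of vectors are taken coordinate by coordinate. A bar denotes the average over workers, as in $\bar x_t=\frac1N\sum_i x_{t,i}$. For a weight vector $a\ge0$, we write $\langle r,s\rangle_a=\sum_j a_jr_js_j$ and $\|r\|_a^2=\langle r,r\rangle_a$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Distributed Optimization}

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $f^*=\inf f>-\infty$. At iteration $t$, worker $i$ draws a stochastic gradient $g_{t,i}$ at its local model $x_{t,i}$. Let $\mathcal F_t$ be the history before these draws.

\vspace{0.1in}
\noindent\textbf{Assumptions:}

\textbf{A1:} Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.

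\textbf{A2:} Given $\mathcal F_t$, the $g_{t,i}$ are independent across workers, with means $\nabla f_i(x_{t,i})$.

\textbf{A3:} $\E[(g_{t,i}-\nabla f_i(x_{t,i}))_j^2]\le\sigma^2$ for every coordinate $j$.

\textbf{A4:} $\|g_{t,i}\|_\infty\le G$.

\vspace{0.05in}
This is the setting of \citet{cll}. They state A3 as $\E[(g_{t,i})_j^2]\le\sigma^2$, which implies our version. We have made explicit the independence in A2 and the common starting point below, which they use in their Lemmas~A.4 and~A.3.

\subsection{Local AMSGrad}

In Algorithm~\ref{alg}, the moments $m_{t,i}$ and $v_{t,i}$ are local. Every $k$ iterations, the server updates the shared vector $\hat v_t$ and averages the models.

\begin{algorithm}[h]
\caption{Local AMSGrad \citep[Algorithm 3]{cll}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$, period $k\ge1$, starting point $x_1$
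\STATE $x_{1,i}=x_1$, $m_{0,i}=v_{0,i}=0$, $\hat v_0=\epsilon\mathbf 1$
\FOR{$t=1,\dots,T$, on all workers $i$}
\STATE $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$ and $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2$
\IF{$t \bmod k\ne0$}
\STATE $\hat v_t=\hat v_{t-1}$ and $x_{t+1,i}=x_{t,i}-\alpha m_{t,i}/\sqrt{\hat v_t}$
\ELSE
\STATE $\hat v_t=\max(\bar v_t,\hat v_{t-1})$ and $x_{t+1,i}=\bar x_t-\alpha\bar m_t/\sqrt{\hat v_t}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We abbreviate the momentum factor, the initial gap and the convergence measure as
\[
b=\frac{\beta_1}{1-\beta_1},\qquad \Delta=\E[f(x_1)]-f^*,\qquad
S_T=\frac1T\sum_{t=1}^T\E\left[\left\|\frac{\nabla f(\bar x_t)}{\hat v_t^{1/4}}\right\|^2\right].
\]

\section{The Original Bound and a Necessary Correction}\label{sec:original}

\citet{cll} take $\alpha=\min(\frac{\sqrt N}{\sqrt{Td}},\frac{\sqrt\epsilon}{4L})$ and $T\ge\frac{16NL^2}{\epsilon d}$, so that $\alpha=\sqrt{N/(Td)}$. Their theorem asserts that
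\begin{equation}\label{eq:original}
S_T\le\frac{8\sqrt d}{\sqrt{TN}}\left(\Delta+\frac{L\sigma^2}{\epsilon}\right)
+\frac{8dbG^2}{T\sqrt\epsilon}+\frac{8LNb^2G^2}{T^2\epsilon}
+\big(8b^2+40(k-1)^2\big)\frac{N\Lambda G^2}{T\epsilon^{3/2}},
\end{equation}
with $\Lambda=L$. Their proof has two defects. First, it treats $\hat v_t$ as independent of $\bar g_t$, although $\hat v_t$ is computed from the $g_{t,i}$ whenever $k$ divides $t$. We will see that this dependence requires no change to the bound. Second, it bounds $\|\nabla f_i(x)-\nabla f_i(y)\|^2$ by $L\|x-y\|^2$, where A1 gives $L^2\|x-y\|^2$. Restoring the square gives $\Lambda=L^2$, and this correction cannot be avoided.

\begin{theorem}\label{thm:counter}
For every $r<2$, and in particular for $r=1$, there is a problem satisfying A1--A4 on which \eqref{eq:original} fails with $\Lambda=L^r$.
\end{theorem}

\noindent\textbf{Proof:} Take $d=1$, $N=2$, $\beta_1=0$, $x_1=0$, $k=T\ge32$, exact gradients, and
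\[
f_1(x)=-c\cos x,\qquad f_2(x)=-\tfrac c2\cos(x-1),\qquad \epsilon=c^2,
\]
where $c>0$. The assumptions, with either version of A3, hold for $L=G=\sigma=c$. Also $\Delta\le c$ and $\hat v_t=c^2$, so the iterates do not depend on $c$. For $t\le T$, worker~1 stays at $0$. The gap $e_t=1-x_{t,2}$ obeys $e_{t+1}=e_t-\frac\alpha2\sin e_t$ for $t<T$, which gives $0\le e_t\le(1-\alpha/4)^{t-1}$. Hence $\frac1T\sum_t|\bar x_t-\frac12|\le\frac2{\alpha T}\to0$ as $T\to\infty$.

Since $f'(\frac12)=\frac c4\sin\frac12$, it follows that $S_T=cA_T$, where $A_T$ does not depend on $c$ and tends to $\frac1{16}\sin^2\frac12>0$. The right side of \eqref{eq:original} is at most $16c/\sqrt{2T}+80Tc^{r-1}$. Fix $T$ with $A_T>16/\sqrt{2T}$, and let $c\to\infty$. \hfill$\square$

\section{Convergence of Local AMSGrad}

We now state the convergence theorem in the form that our proof delivers.

\begin{theorem}\label{thm:main}
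Under A1--A4, for all $T\ge1$ and $0<\alpha\le\frac{\sqrt\epsilon}{4L}$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
S_T\le\frac{4\Delta}{\alpha T}+\frac{8L\alpha d\sigma^2}{N\epsilon}
+\big(8b^2+2(k-1)^2\big)\frac{L^2\alpha^2dG^2}{\epsilon^{3/2}}.
\end{equation}
In particular, for $\alpha=\min(\frac{\sqrt N}{\sqrt{Td}},\frac{\sqrt\epsilon}{4L})$ and $T\ge\frac{16NL^2}{\epsilon d}$,
\begin{equation}\label{eq:tuned}
S_T\le\frac{\sqrt d}{\sqrt{TN}}\left(4\Delta+\frac{8L\sigma^2}{\epsilon}\right)
+\big(8b^2+2(k-1)^2\big)\frac{NL^2G^2}{T\epsilon^{3/2}}.
\end{equation}
\end{theorem}

Term by term, \eqref{eq:tuned} implies \eqref{eq:original} with $\Lambda=L^2$. It therefore also gives the statement as printed whenever $L\le1$. The three terms come from the initial gap, the gradient noise, and the displacement caused by momentum and local steps. The terms of order $d/T$ and $N/T^2$ in \eqref{eq:original} came from changes of the learning rate, and they are gone.

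Since $\hat v_t\le\max(\epsilon,G^2)\mathbf 1$, the weights in $S_T$ can be removed at the cost of a factor $\max(\sqrt\epsilon,G)$. Treating $L,\sigma,G,\epsilon,\Delta$ as constants, we obtain the following rate.

\begin{corollary}
In the setting of \eqref{eq:tuned}, if $b+k-1=O\big((Td)^{1/4}N^{-3/4}\big)$, then
\[
\frac1T\sum_{t=1}^T\E\big[\|\nabla f(\bar x_t)\|^2\big]=O\left(\frac{\sqrt d}{\sqrt{TN}}\right).
\]
\end{corollary}

The corollary of \citet{cll} allows $k\le(Td)^{1/4}N^{-1/2}$. This is the same order for fixed $N$. For growing $N$, the last term of either bound calls for the exponent $3/4$.

Appendix~\ref{app:proof} contains the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:short} shows that, if $k\ge2$ or $\beta_1\ge\frac12$, the first lemma alone is enough to prove \eqref{eq:original} with $\Lambda=L^2$.

\section{Conclusion}

We have given a short proof of the convergence theorem for local AMSGrad, with a smaller bound and the necessary correction in the power of $L$. The proof uses only that $\hat v_t$ is shared, is determined by the gradients drawn so far, starts at $\epsilon\mathbf 1$, and never decreases. Theorem~\ref{thm:main} therefore holds for any other synchronization rule with these properties.

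\appendix
\vspace{0.3in}
\noindent\textbf{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Denote the vector of learning rates and its decrement by $\eta_t=\alpha/\sqrt{\hat v_t}$ and $\delta_t=\eta_{t-1}-\eta_t\ge0$. Set
\[
\gamma=\alpha/\sqrt\epsilon,\qquad \theta=L\gamma\le\tfrac14,\qquad R=\gamma G\sqrt d,
\]
so that $\eta_t\le\eta_0=\gamma\mathbf 1$. Let $q_t=\nabla f(\bar x_t)$, and split $\bar g_t=h_t+\xi_t$ with $h_t=\frac1N\sum_i\nabla f_i(x_{t,i})$. By A2 and A3, $\E[\xi_t\mid\mathcal F_t]=0$ and $\E\|\xi_t\|^2\le d\sigma^2/N$. By A4, $\|m_{t,i}\|_\infty\le G$.

Both branches of the algorithm give $\bar x_{t+1}=\bar x_t-\eta_t\bar m_t$. We compare this with the sequence
\[
z_1=x_1,\qquad z_{t+1}=z_t-\eta_t\bar g_t .
\]

\begin{lemma}\label{lem:close}
For every $t$, $\|\bar x_t-z_t\|\le bR$ and $\|h_t-q_t\|\le L(k-1)R$.
\end{lemma}

\noindent\textbf{Proof:} We have $\bar g_s-\bar m_s=b(\bar m_s-\bar m_{s-1})$ and $\bar m_0=0$. Summation by parts gives
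\[
\bar x_{t+1}-z_{t+1}=b\sum_{s=1}^t\eta_s(\bar m_s-\bar m_{s-1})
=b\Big(\eta_t\bar m_t+\sum_{s=1}^t\delta_s\bar m_{s-1}\Big).
\]
The weights $\eta_t,\delta_1,\dots,\delta_t$ are nonnegative and sum to $\gamma\mathbf 1$, which proves the first claim. For the second, all workers held a common model $x$ at most $k-1$ local steps ago, and each step has length at most $R$. Thus
\[
\|h_t-q_t\|^2\le\frac{L^2}N\sum_i\|x_{t,i}-\bar x_t\|^2\le\frac{L^2}N\sum_i\|x_{t,i}-x\|^2\le L^2(k-1)^2R^2. \tag*{$\square$}
\]

We measure progress by the potential
\[
\Phi_t=\max_{w\in\mathbb R^d}\Big\{f(z_t+\eta_{t-1}w)-\tfrac{3\theta}2\|w\|_{\eta_{t-1}}^2\Big\}.
\]
The function in braces is strongly concave, by A1 and $L\eta_{t-1}^2\le\theta\eta_{t-1}$. It therefore has a unique maximizer $w_t$, which is $\mathcal F_t$-measurable. Put $y_t=z_t+\eta_{t-1}w_t$ and $p_t=\nabla f(y_t)$. The optimality condition is $p_t=3\theta w_t$.

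\begin{lemma}\label{lem:descent}
For every $t$,
\[
\Phi_{t+1}-\Phi_t\le-\langle p_t,\bar g_t\rangle_{\eta_t}+\tfrac{3\theta}4\|\bar g_t\|_{\eta_t}^2-\tfrac1{9\theta}\|p_t\|_{\delta_t}^2 .
\]
\end{lemma}

\noindent\textbf{Proof:} Drop the index $t$ and let $a=w_{t+1}-w_t$, so that $y_{t+1}-y_t=\eta(a-\bar g)-\delta w$. By Cauchy--Schwarz, $(\eta r-\delta s)^2\le(\eta+\delta)(\eta r^2+\delta s^2)$ in each coordinate, and $\eta+\delta\le\gamma\mathbf 1$. Hence A1 gives the first line below. The second is an expansion of the square, using $p=3\theta w$:
\begin{align*}
f(y_{t+1})-f(y_t)&\le\langle p,a-\bar g\rangle_\eta-3\theta\|w\|_\delta^2+\tfrac\theta2\big(\|a-\bar g\|_\eta^2+\|w\|_\delta^2\big),\\
\tfrac{3\theta}2\big(\|w+a\|_\eta^2-\|w\|_{\eta+\delta}^2\big)&=\langle p,a\rangle_\eta+\tfrac{3\theta}2\big(\|a\|_\eta^2-\|w\|_\delta^2\big).
\end{align*}
Subtracting,
\[
\Phi_{t+1}-\Phi_t\le-\langle p,\bar g\rangle_\eta+\tfrac\theta2\big(\|a-\bar g\|_\eta^2-3\|a\|_\eta^2\big)-\theta\|w\|_\delta^2 .
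\]
The claim follows from $(a-\bar g)^2-3a^2=\frac32\bar g^2-2(a+\frac12\bar g)^2$ and $w=p/(3\theta)$. \hfill$\square$

\vspace{0.1in}
We now prove the theorem, again dropping the index $t$. We use the inequality $\frac34(r+s)^2\le r^2+3s^2$ twice. First, it gives $\frac{3\theta}4\|\bar g\|_\eta^2\le\frac14\|h\|_\eta^2+3\theta\|\xi\|_\eta^2$. Young's inequality gives
\[
-\langle p,\xi\rangle_\eta=-\langle p,\xi\rangle_{\eta_{t-1}}+\langle p,\xi\rangle_\delta
\le-\langle p,\xi\rangle_{\eta_{t-1}}+\tfrac1{12\theta}\|p\|_\delta^2+3\theta\|\xi\|_\delta^2 .
\]
Collect the noise in $M_t=-\langle p,\xi\rangle_{\eta_{t-1}}+3\theta\gamma\|\xi\|^2$. Since $\frac1{9\theta}-\frac1{12\theta}\ge\frac19$, Lemma~\ref{lem:descent} becomes
\begin{equation}\label{eq:one}
\Phi_{t+1}-\Phi_t\le-\langle p,h\rangle_\eta+\tfrac14\|h\|_\eta^2-\tfrac19\|p\|_\delta^2+M_t .
\end{equation}
Expanding $\frac12\|p+h-\frac32q\|_\eta^2\ge0$ shows that
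\begin{equation}\label{eq:square}
-\langle p,h\rangle_\eta+\tfrac14\|h\|_\eta^2\le-\tfrac38\|q\|_\eta^2-\tfrac14\|p\|_\eta^2+\tfrac34\|p-q\|_\eta^2+\tfrac34\|h-q\|_\eta^2 .
\end{equation}
Lemma~\ref{lem:close} bounds the last term by $\frac34\gamma L^2(k-1)^2R^2$. Together with A1 and $y_t-z_t=\eta_{t-1}p/(3L\gamma)$, it also gives
\begin{equation}\label{eq:pq}
\tfrac34\|p-q\|_\eta^2\le\gamma L^2\big(\|y_t-z_t\|^2+3\|z_t-\bar x_t\|^2\big)\le\tfrac19\|p\|_{\eta+\delta}^2+3\gamma L^2b^2R^2 .
\end{equation}
When we combine \eqref{eq:one}--\eqref{eq:pq}, the squared norms of $p$ sum to $(\frac19-\frac14)\|p\|_\eta^2\le0$. Therefore
\begin{equation}\label{eq:telescope}
\tfrac38\|q_t\|_{\eta_t}^2\le\Phi_t-\Phi_{t+1}+M_t+\gamma L^2R^2\big(3b^2+\tfrac34(k-1)^2\big).
\end{equation}

It remains to sum over $t$ and take expectations. The choice $w=0$ shows that $\Phi_{T+1}\ge f^*$. By A1 and its standard consequence $\|\nabla f\|^2\le2L(f-f^*)$,
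\[
\Phi_1=\max_u\big\{f(x_1+u)-\tfrac{3L}2\|u\|^2\big\}\le f(x_1)+\frac{\|\nabla f(x_1)\|^2}{4L}\le f^*+\tfrac32\big(f(x_1)-f^*\big).
\]
The vector $\eta_{t-1}p_t$ is $\mathcal F_t$-measurable. It is also bounded, since $\|p_t-\nabla f(z_t)\|\le\frac13\|p_t\|$ and $\nabla f(z_t)$ is bounded by A4 and Lemma~\ref{lem:close}. Hence $\E[M_t]\le3L\gamma^2d\sigma^2/N$. As $\|q_t\|_{\eta_t}^2=\alpha\|q_t/\hat v_t^{1/4}\|^2$, inequality \eqref{eq:telescope} yields
\[
\tfrac38\alpha TS_T\le\tfrac32\Delta+\frac{3TL\gamma^2d\sigma^2}N+TL^2\gamma^3dG^2\big(3b^2+\tfrac34(k-1)^2\big).
\]
Dividing by $\frac38\alpha T$ gives \eqref{eq:main}, and setting $\alpha=\sqrt{N/(Td)}$ gives \eqref{eq:tuned}. \hfill$\square$

\section{A Shortcut When \texorpdfstring{$k\ge2$ or $\beta_1\ge\frac12$}{k is at least 2 or the momentum is at least 1/2}}\label{app:short}

This section is not needed for Theorem~\ref{thm:main}. It shows that, in these cases, $f$ itself can replace the potential. Let $u_1=x_1$ and $u_{t+1}=u_t-\eta_{t-1}\bar g_t$. Then $z_t-u_t=\sum_{s<t}\delta_s\bar g_s$ has norm at most $R$. By Lemma~\ref{lem:close}, the vector $p=\nabla f(u_t)$ satisfies $\|p-q_t\|\le L(1+b)R$. Since $\eta_{t-1}$ is $\mathcal F_t$-measurable, A1 gives
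\[
\E[f(u_{t+1})-f(u_t)]\le\E\big[-\langle p,h_t\rangle_{\eta_{t-1}}+\tfrac14\|h_t\|_{\eta_{t-1}}^2\big]+\frac{L\gamma^2d\sigma^2}{2N}.
\]
Apply \eqref{eq:square} with the weight $\eta_{t-1}$, use $\eta_{t-1}\ge\eta_t$, and sum over $t$. The result is
\[
S_T\le\frac{8\Delta}{3\alpha T}+\frac{4L\alpha d\sigma^2}{3N\epsilon}+2\big((1+b)^2+(k-1)^2\big)\frac{L^2\alpha^2dG^2}{\epsilon^{3/2}} .
\]
If $k\ge2$ or $b\ge1$, the last coefficient is at most $8b^2+40(k-1)^2$, and \eqref{eq:original} follows with $\Lambda=L^2$.

\begin{thebibliography}{99}

\bibitem[Alacaoglu et~al.(2020a)]{regret}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms. In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem[Alacaoglu et~al.(2020b)]{weakly}
A.~Alacaoglu, Y.~Malitsky, and V.~Cevher.
Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650, 2020.

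\bibitem[Chen et~al.(2019)]{chenliu}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong.
On the convergence of a class of Adam-type algorithms for non-convex optimization. In \emph{ICLR}, 2019. arXiv:1808.02941.

\bibitem[Chen et~al.(2021)]{cll}
X.~Chen, X.~Li, and P.~Li.
Toward communication efficient adaptive gradient method. arXiv:2109.05109, 2021. Conference version in \emph{FODS}, pages 119--128, 2020.

\bibitem[Cheng and Glasgow(2025)]{cheng}
Z.~Cheng and M.~Glasgow.
Convergence of distributed adaptive optimization with local updates. In \emph{ICLR}, 2025.

\bibitem[Davis and Drusvyatskiy(2019)]{davis}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem[Karimi et~al.(2023)]{karimi}
B.~Karimi, P.~Li, and X.~Li.
Fed-LAMB: Layer-wise and dimension-wise locally adaptive federated learning. In \emph{UAI}, 2023. arXiv:2110.00532.

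\bibitem[Lasry and Lions(1986)]{lasry}
J.-M.~Lasry and P.-L.~Lions.
A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55:257--266, 1986.

\bibitem[Mania et~al.(2017)]{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.~Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4):2202--2229, 2017.

\bibitem[McMahan et~al.(2017)]{mcmahan}
H.~B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Reddi et~al.(2018)]{reddi}
S.~J.~Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem[Stich(2019)]{stich}
S.~U.~Stich.
Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.

\bibitem[Sun et~al.(2023)]{sun}
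H.~Sun, L.~Shen, S.~Chen, J.~Sun, J.~Li, G.~Sun, and D.~Tao.
FedLALR: Client-specific adaptive learning rates achieve linear speedup for non-IID data. arXiv:2309.09719, 2023.

\bibitem[Wang et~al.(2022)]{wanglin}
Y.~Wang, L.~Lin, and J.~Chen.
Communication-efficient adaptive federated learning. In \emph{ICML}, 2022. arXiv:2205.02719.

\bibitem[Wang et~al.(2023)]{wangzhang}
B.~Wang, H.~Zhang, Z.-M.~Ma, and W.~Chen.
Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. In \emph{COLT}, 2023. arXiv:2305.18471.

\end{thebibliography}

\end{document}
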